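\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\BR}{\mathrm{BayesRegret}}

\title{Thompson Sampling is Asymptotically Bayes-Optimal\\ on Symmetric $\alpha$-Stable Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric $\alpha$-stable distributions are a standard model for heavy-tailed rewards, and the existing Bayes Regret bounds for Thompson Sampling in this model grow faster than $\sqrt T$. We determine the exact asymptotics. For every $\alpha\in(0,2]$ and a broad class of priors, the Bayes Regret is $(1+o(1))\,c\log^2T$ for an explicit constant $c$, and no policy has a smaller constant. To our knowledge this is new even for Gaussian rewards. We also prove a finite-time bound of order $\sqrt{KT}+K$ for every prior with bounded support, with a matching lower bound, and show that the same algorithm attains the Lai--Robbins constant on individual instances. The algorithm needs neither truncation nor knowledge of the horizon.
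\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, an agent chooses among $K$ arms for $T$ rounds and must learn their reward distributions while collecting reward. Thompson Sampling (TS)~\cite{Tho33} plays each arm with its posterior probability of being the best. Its theory is most complete for bounded and exponential-family rewards~\cite{AG13,KKM13,RV14}.

Rewards in financial and social systems often have power-law tails instead. Dubey and Pentland~\cite{DP19} modeled them by symmetric $\alpha$-stable laws with $1<\alpha<2$. For $\epsilon<\alpha-1$, they stated a Bayes Regret bound of $O(K^{\frac1{1+\epsilon}}T^{\frac{1+\epsilon}{1+2\epsilon}})$ for TS, and of $\tilde O((KT)^{\frac1{1+\epsilon}})$ for a variant that truncates rewards. Later work reached $\tilde O(\sqrt{KT})$ regret under symmetric heavy-tailed noise with other algorithms~\cite{DKLP24,KDL24}.

With light tails and a fixed prior, much less regret is possible. For exponential families, Lai~\cite{Lai87} showed that the least Bayes Regret is asymptotic to an explicit multiple of $\log^2T$, and attained it with an upper confidence bound (UCB) rule that uses the horizon. Atsidakou et al.~\cite{AKK23} obtained the order $\log^2T$ in finite time for a Bayesian UCB rule, and left the extension to TS open.

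There are two obstacles to such a result in our setting. For $\alpha<2$ the likelihood is not log-concave and has no one-dimensional sufficient statistic. Moreover, TS can neglect the best arm for a long time after a few unlucky rewards, and the cost of this must be of lower order for gaps as small as $T^{-1/2}$. We overcome both, with the following results for all $\alpha\in(0,2]$:
\begin{enumerate}
\item We find the exact $\log^2T$ asymptotics of the Bayes Regret of TS, and show that its ratio to that of the Bayes-optimal policy tends to one (Theorem~\ref{thm:main}). This is our main result.
\item We prove a prior-free, finite-time bound of order $\sqrt{KT}+K$, with no logarithmic factor, and a matching lower bound (Theorem~\ref{thm:free}).
\item We show that TS has the optimal constant in front of $\log T$ on each instance (Theorem~\ref{thm:inst}).
\end{enumerate}
After the preliminaries, we describe the posterior and how to sample from it, and then state the theorems. Examples and related work follow. Complete proofs are in the Appendix.

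\section{Preliminaries}
\subsection{Thompson Sampling}
\textit{The $K$-Armed Bandit Problem:} There are $K\ge2$ arms. The $i$-th pull of arm $k$ yields $r_k^{(i)}=\mu_k+\sigma X_k^{(i)}$, where the $X_k^{(i)}$ are i.i.d.\ standard symmetric $\alpha$-stable variables, independent of $\mu=(\mu_1,\dots,\mu_K)$. As in~\cite{DP19}, $\alpha$ and $\sigma$ are known. The location $\mu_k$ is the median reward, and is also the mean if $\alpha>1$. Let $k^*=\argmax_k\mu_k$ and $\Delta_k=\mu_{k^*}-\mu_k$. Ties always go to the smallest index. We write $a_t$ for the arm played in round $t$, $n_k(t)$ for the number of pulls of arm $k$ before round $t$, and $N_k=n_k(T+1)$. For a policy $\pi$,
\[
R(T)=\sum_k\Delta_kN_k,\qquad \BR(T,\pi)=\E[R(T)].
\]
Here $\E$ includes the draw of $\mu$ from the prior, while $\E_\mu$ will hold $\mu$ fixed.

\textit{Thompson Sampling:} In round $t$, the policy $\pi^{TS}$ draws $\bar\mu(t)$ from the posterior of $\mu$ and plays $a_t=\argmax_k\bar\mu_k(t)$.

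\begin{definition}
A prior is \textbf{regular} if $\mu_1,\dots,\mu_K$ are independent, each $\mu_k$ has a bounded density $p_k$ that is continuous almost everywhere, and $\E e^{c\mu_k^2}<\infty$ for some $c>0$.
\end{definition}
Uniform priors and the Gaussian priors of~\cite{DP19} are regular.

\subsection{$\alpha$-Stable Distributions}
A standard symmetric $\alpha$-stable variable $X$ has characteristic function $e^{-|z|^\alpha}$. Its density $f$ is smooth by Fourier inversion.
\begin{fact}[\cite{ST94,Nol20}]\label{fact}
There is a random variable $\lambda>0$ such that $f(x)=\E[(2\pi\lambda)^{-1/2}e^{-x^2/(2\lambda)}]$. If $\alpha<2$, then $|x|^{1+\alpha}f(x)$ has a positive finite limit as $|x|\to\infty$.
\end{fact}
We denote the score, the Fisher information and the Kullback--Leibler divergence of a shift by
\[
\psi=-\frac{f'}f,\qquad I=\E[\psi(X)^2],\qquad D(b)=\E\log\frac{f(X)}{f(X+b)}.
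\]
We also put $J=\Gamma(3/\alpha)/\Gamma(1/\alpha)$ and $s=12^{1/\alpha}$. All of these depend only on $\alpha$.

\section{$\alpha$-Thompson Sampling}
Dividing rewards by $\sigma$ reduces everything to $\sigma=1$. We assume this except in the theorem statements and examples.

\subsection{Scale Mixtures of Normals}
Dubey and Pentland used the mixture in Fact~\ref{fact} for inference. We use it to control the score, which is bounded for $\alpha<2$ even though the rewards have infinite variance.
\begin{lemma}\label{lem:score}
There is $c=c(\alpha)>0$ such that:
\begin{enumerate}
\item[(a)] $\psi'\le J$ on $\R$.
\item[(b)] $D$ is even and continuously differentiable, and $c\min(b,b^{-3})\le D'(b)\le Jb$ for $b>0$. Also $0<I<\infty$, and $D(b)\sim Ib^2/2$ as $b\to0$.
\item[(c)] $Y_n=\sup_b\big|\frac1n\sum_{i\le n}\psi(X^{(i)}+b)-D'(b)\big|$ satisfies $\P(Y_n>y)\le2e^{-cny^2}$ for all $y>0$.
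\end{enumerate}
\end{lemma}

\subsection{Posteriors for $\alpha$-Stable Rewards}
Consider one arm, with prior density $p$ and true location $x$. After $n$ pulls its likelihood is $\cL_n(\theta)=\prod_{i\le n}f(r^{(i)}-\theta)$, and its posterior $\Pi_n$ has density proportional to $p\cL_n$. By the definition of $Y_n$,
\begin{equation}\label{eq:slope}
\big|(\log\cL_n)'(x+b)+nD'(b)\big|\le nY_n\qquad\text{for all }b\in\R.
\end{equation}
Lemma~\ref{lem:score}(a) gives $(\log\cL_n)''\ge-nJ$. By the AM--GM inequality, $\cL_n(\theta+v)+\cL_n(\theta-v)\ge2\cL_n(\theta)e^{-nJv^2/2}$. Hence, whatever the data,
\begin{equation}\label{eq:mass}
\int_{\theta-h}^{\theta+h}\cL_n\ \ge\ 2he^{-J/2}\cL_n(\theta)\qquad\text{for all }\theta\text{ and all }h>0\text{ with }nh^2\le1.
\end{equation}
These two inequalities take the place of a closed-form posterior.

\subsection{Rejection Sampling for $\mu_k$}
Our theorems concern exact posterior samples, which the regret decomposition used in~\cite{DP19} also requires. We claim nothing about the accelerated approximate sampler of that paper. Given a routine that evaluates $f$, exact samples can be drawn under an envelope, in the spirit of~\cite{GW92}.

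For the prior $\mathcal N(\mu^0,1)$, let $q=p\cL_n$ and $h=(nJ+1)^{-1/2}$, so that $(\log q)''\ge-h^{-2}$. Take a grid of spacing $h$ centered at $\mu^0$, wide enough that the prior mass outside it is at most $hq(\mu^0)/f(0)^n$. On each cell, $q$ is at most $e^{1/8}$ times its larger endpoint value. Outside the grid, $q\le f(0)^np$. The argument for~\eqref{eq:mass} gives $hq(\theta)\le e^{1/8}\int_{\theta-h/2}^{\theta+h/2}q$, so this envelope has mass at most $(2e^{1/4}+e^{1/8})\int q$. Rejection sampling therefore needs fewer than four proposals on average.

\subsection{Regret Analysis}
\begin{theorem}[Exact Bayes Regret]\label{thm:main}
Fix $K\ge2$, $\alpha\in(0,2]$, $\sigma>0$ and a regular prior, and let $\Lambda=\sum_k\E[p_k(\max_{j\ne k}\mu_j)]$. Then
\[
\lim_{T\to\infty}\frac{\BR(T,\pi^{TS})}{\log^2T}
=\lim_{T\to\infty}\ \inf_\pi\frac{\BR(T,\pi)}{\log^2T}
=\frac{\sigma^2\Lambda}{2I}.
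\]
The infimum is over all policies, including those that know $T$ and the prior.
\end{theorem}
\textit{Proof-sketch.} An arm with a small gap $\Delta$ is pulled either because its own sample is too high or because the sample of the best arm is too low. The first cause accounts for about $2\log(T\Delta^2)/(I\Delta^2)$ pulls. A change of measure shows that the second accounts for only $O(\Delta^{-2})$ pulls once the best arm has about $\Delta^{-2}$ observations. A covering inequality for the posterior handles the earlier observations and the locations where the prior is small. Integrating over $\Delta$ gives the constant. The lower bound compares each instance with one in which the arm is slightly better than all others.

Thus the heavy tails affect the leading term only through $I$. The polynomial rates in~\cite{DP19} come from the slow concentration of sample averages, and the posterior is not subject to that limitation. The next theorem shows that those rates can also be improved uniformly over priors and horizons.

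\begin{theorem}[Prior-Free Regret Bound]\label{thm:free}
Let $K\ge2$, $T\ge1$, $\alpha\in(0,2]$ and $\sigma,M>0$. For every prior on $[-M,M]^K$, with or without independence,
\[
\BR(T,\pi^{TS})\le\min\Big\{2MT,\ 42\cdot12^{1/\alpha}\sigma\sqrt{KT}+\frac{28MK}\alpha\Big\}.
\]
For some such prior, every policy has Bayes Regret at least $\frac1{16}\min\{MT,\ \sigma\sqrt{KT/J}+MK\}$.
\end{theorem}
\textit{Proof-sketch.} We adapt the argument of Bubeck and Liu~\cite{BL13}, using confidence bounds built from the sample median. The median appears only in the analysis.

For $\alpha\in[1,2]$ we have $J\le2$, so the two bounds agree up to a universal constant. In particular, nothing degenerates as $\alpha\to1$. The upper bound also holds for any known skewness $\beta$, with $12^{1/\alpha}$ replaced by a constant depending on $\alpha$ and $\beta$.

\begin{theorem}[Problem-Dependent Regret]\label{thm:inst}
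Let $\alpha\in(0,2]$, and take a regular prior whose densities are positive and continuous on an open interval $\Theta$. For every $\mu\in\Theta^K$, TS satisfies
\[
\lim_{T\to\infty}\frac{\E_\mu[R(T)]}{\log T}=\sum_{k:\Delta_k>0}\frac{\Delta_k}{D(\Delta_k/\sigma)}.
\]
No policy whose expected regret is $o(T^a)$ for all $a>0$ on all of $\Theta^K$ has a smaller lower limit.
\end{theorem}
\textit{Proof-sketch.} We apply the estimates behind Theorem~\ref{thm:main} without averaging over the prior.

\section{Examples}
The constants can be evaluated in several cases. For uniform priors on $[-M,M]$ we have $\Lambda=K/(2M)$, so
\[
\BR(T,\pi^{TS})\sim\frac{\sigma^2K}{4MI}\log^2T.
\]
For i.i.d.\ $\mathcal N(\mu^0,\sigma^2)$ priors, integration by parts gives $\sigma\Lambda=\E\max_k\xi_k$, where the $\xi_k$ are independent standard normals. Hence
\[
\BR(T,\pi^{TS})\sim\frac{\sigma\,\E\max_k\xi_k}{2I}\log^2T,\qquad \E\max_k\xi_k\le\sqrt{2\log K}.
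\]
Finally, $I=1/2$ for both $\alpha=1$ and $\alpha=2$. Cauchy rewards of scale $\sigma$, which have no mean, therefore give the same leading term as Gaussian rewards of variance $2\sigma^2$.

\section{Related Work}
Bubeck et al.~\cite{BCL13} proved a lower bound of order $T^{\frac1{1+\epsilon}}$ over all reward laws with a bounded moment of order $1+\epsilon$, and \cite{AJK21} give an instance-optimal algorithm under such moment constraints. That lower bound does not apply to a stable location family, whose statistical regularity is classical~\cite{DuM73}. Medians have been used to avoid moment conditions in~\cite{ZHYW21,DKLP24,KDL24}. For example, \cite{DKLP24} prove regret $O(\log T\sqrt{KT\log T})$ and a gap-dependent bound of order $\log^3T$. These algorithms do not need to know the noise density, whereas TS does. Shi et al.~\cite{SKW22} state the rate of~\cite{DP19} for skewed stable rewards.

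The closest result to Theorem~\ref{thm:main} is that of Lai~\cite{Lai87}, to whom the form of the constant is due. It concerns UCB rules and exponential families; see also~\cite{Kau18,AKK23}. We are not aware of an earlier proof that TS attains this constant in any reward model. Sellke and Valiant~\cite{SV26} show that TS is within a factor of two of the best policy for the expected number of suboptimal pulls, an objective that does not weight pulls by their gaps.

The constant in Theorem~\ref{thm:inst} is that of Lai and Robbins~\cite{LR85}. TS attains it for one-parameter exponential families with the Jeffreys prior~\cite{KKM13}, while in other models optimality can depend on the prior~\cite{HT14}. Logarithmic regret under log-concavity assumptions is proved in~\cite{MPM20}. None of these analyses of TS covers $\alpha<2$.

\section{Conclusion}
On symmetric $\alpha$-stable bandits, unmodified Thompson Sampling has the optimal leading constant for every regular prior, the optimal worst-case order over bounded priors, and the optimal constant on individual instances. Theorems~\ref{thm:main} and~\ref{thm:inst} are asymptotic with $K$ fixed. We leave open their extension to skewed rewards, to unknown $\alpha$ and $\sigma$, and to samplers with constant cost per round.

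\section*{Appendix}
Throughout, $\sigma=1$, $a\wedge b=\min(a,b)$ and $\log_+=\max(\log,0)$. Positive constants $c,C$ may change between lines. They may depend on $\alpha$, the prior, and fixed parameters such as $B$ and $\eta$, but never on $T,n,x,u,b$ or $\epsilon$. For a single arm, $\E_x$ and $\P_x$ refer to true location $x$.

\subsection*{Properties of $\alpha$-Stable Densities}
\begin{proof}[Proof of Lemma~\ref{lem:score}]
If $\alpha=2$, then $X\sim\mathcal N(0,2)$, $\psi(x)=x/2$, $D(b)=b^2/4$, $I=J=1/2$ and $Y_n=|\sum_iX^{(i)}|/(2n)$. All claims follow, so assume $\alpha<2$.

(a) By Fact~\ref{fact}, $z\mapsto\log f(\sqrt{2z})$ is the logarithm of a Laplace transform. It is convex with negative derivative. Therefore $g(x)=\psi(x)/x$ is positive and nonincreasing on $(0,\infty)$. By Fourier inversion,
\[
g(0+)=-\frac{f''(0)}{f(0)}=\frac{\int_0^\infty z^2e^{-z^\alpha}dz}{\int_0^\infty e^{-z^\alpha}dz}=J.
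\]
So $\psi'=g+xg'\le g\le J$ on $(0,\infty)$, and $\psi'$ is even and continuous.

We next show that $\psi'$ is integrable. The tail estimate in Fact~\ref{fact} gives
\[
\int_1^\infty g\le\sum_{i\ge0}2^{-i}\log\frac{f(2^i)}{f(2^{i+1})}<\infty.
\]
Thus the positive part of $\psi'$ is integrable on $(0,\infty)$. So is the negative part, because $\psi(0)=0$ and $\psi\ge0$ there. In particular $\psi$ is bounded and $0<I<\infty$.

(b) $D$ is even by symmetry. Since $\psi$ is bounded and continuous, $D'(b)=\E\psi(X+b)$ and $D'$ is continuous. As $\E\psi(X)=0$, part (a) gives $D'(b)\le Jb$. Also,
\[
D'(b)=\int\psi(x)\big(f(x-b)-f(x)\big)dx=\int_0^b\E[\psi(X+v)\psi(X)]\,dv\sim Ib\qquad(b\to0).
\]
For the lower bound, write $D'(b)=\int_0^\infty\psi(x)(f(x-b)-f(x+b))\,dx$. The integrand is nonnegative for $b>0$. If $b\le1$, the range $[2,3]$ contributes at least $2b\min_{[1,4]}|f'|\int_2^3\psi=cb$. If $b\ge1$, the range $[b,2b]$ contributes at least
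\[
\big(f(b)-f(2b)\big)\log\frac{f(b)}{f(2b)}\ge cb^{-1-\alpha}\ge cb^{-3}.
\]

(c) Let $F$ and $F_n$ be the true and empirical distribution functions of the noise. Integration by parts gives $Y_n\le\|\psi'\|_1\|F_n-F\|_\infty$. Now apply the Dvoretzky--Kiefer--Wolfowitz inequality $\P(\|F_n-F\|_\infty>y)\le2e^{-2ny^2}$~\cite{Mas90}.
\end{proof}

For an arm with location $x$, let $\hat\mu_n$ be the median of the first $n$ rewards, and let $Z_n=\sup_{m\ge n}|\hat\mu_m-x|$. Note that $Z_n$ is a function of the noise alone.
\begin{lemma}\label{lem:median}
For $n\ge1$,
\[
\P(Z_n\ge u)\le\begin{cases}2e^{-nu^2/(4s^2)},&0<u\le s,\\ 2e^{-n/4}(s/u)^{\alpha n/2},&u\ge s.\end{cases}
\]
If $n\ge12/\alpha$, then $\E Z_n^4\le100s^4/n^2$.
\end{lemma}
\begin{proof}
Let $q=\P(X>u)<1/2$. Give observation $i$ the factor $1/(2q)$ if $X^{(i)}>u$, and $1/(2(1-q))$ otherwise. The running product is a martingale with mean one. If $\hat\mu_m-x>u$, then at least $m/2$ of the first $m$ factors are of the first kind, so the product is at least $(4q(1-q))^{-m/2}$. The maximal inequality for nonnegative martingales, symmetry, and continuity in $u$ give
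\[
\P(Z_n\ge u)\le2\big(4q(1-q)\big)^{n/2}.
\]
The truncation inequality for characteristic functions yields
\[
2q\le u\int_0^{2/u}(1-e^{-z^\alpha})\,dz\le\frac{2^{1+\alpha}}{1+\alpha}u^{-\alpha}\le3u^{-\alpha}=\tfrac14(s/u)^\alpha.
\]
For $u\ge s$, use $4q(1-q)\le\frac12(s/u)^\alpha$. For $u\le s$, concavity of $u\mapsto\P(|X|\le u)$ gives $1-2q\ge3u/(4s)$, and $4q(1-q)\le e^{-(1-2q)^2}$. This proves the tail bounds. If $\alpha n\ge12$, integrating them against $4u^3du$ gives $\E Z_n^4\le64s^4/n^2+4s^4e^{-n/4}\le100s^4/n^2$.
\end{proof}

\subsection*{Regret Analysis: Counting Suboptimal Pulls}
In this subsection and the next, the prior is regular, $T\ge3$ and $\ell=\log T$. For a single arm, define the posterior odds $O_n(y)=\Pi_n(-\infty,y]/\Pi_n(y,\infty)\in[0,\infty]$, which are nondecreasing in $y$. Put
\[
V(x,\epsilon)=\sum_{n=0}^{T-1}\E_x\big[T\wedge O_n(x-\epsilon)\big],\qquad
W(x,u)=\frac1{u^2}+\sum_{n=0}^{T-1}\P_x\Big(\Pi_n(x+u,\infty)>\frac1{Tu^2}\Big).
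\]
An extra subscript indicates the arm. The following is a truncated form of the decomposition of Agrawal and Goyal~\cite{AG13}; see also~\cite[Chapter 36]{LS20}.

\begin{lemma}\label{lem:split}
If $\epsilon,u>0$ and $\mu_j-\mu_k=\epsilon+u$, then TS satisfies $\E_\mu N_k\le V_j(\mu_j,\epsilon)+W_k(\mu_k,u)$.
\end{lemma}
\begin{proof}
Let $y=\mu_j-\epsilon=\mu_k+u$, and condition on all the reward sequences. Given also the past, the samples $\bar\mu_i(t)$ are independent with laws $\Pi_{i,n_i(t)}$.

First count pulls of $k$ with $\bar\mu_k(t)\le y$. Suppose $n_j(t)=n$, and let $q$ be the conditional probability that all samples other than that of $j$ are at most $y$. Such a pull has probability at most $q\,\Pi_{j,n}(-\infty,y]$, while a pull of $j$ has probability at least $q\,\Pi_{j,n}(y,\infty)$. Arm $j$ is pulled at most once while $n_j(t)=n$. Summing over $t$, the expected number of such pulls of $k$ while $n_j(t)=n$ is at most $O_{j,n}(y)$. It is also at most $T$.

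Next count pulls with $\bar\mu_k(t)>y$. Rounds with $\Pi_{k,n_k(t)}(y,\infty)\le1/(Tu^2)$ contribute at most $u^{-2}$ in expectation. Among the other rounds, each value of $n_k(t)$ accounts for at most one pull. Averaging over the rewards finishes the proof.
\end{proof}

For $B\ge1$, define the closed set
\[
G_B=\{x:\ |x|\le B\ \text{ and }\ p\ge1/B\text{ on }(x-1/B,\,x+1/B)\}.
\]
These sets increase with $B$, and their union contains every continuity point at which $p>0$. Hence the prior mass $\gamma_B$ of the complement of $G_B$ tends to zero.

\begin{lemma}[Overestimation]\label{lem:W}
Fix $B\ge1$ and $\eta\in(0,\frac12)$. For all $x\in G_B$ and $0<u\le B$,
\[
W(x,u)\le\frac{\log_+(Tu^2)}{(1-\eta)D(u)}+\frac C{u^2}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:median}, choose $h\ge B$ such that $\P(Z_n\ge h/2)\le2e^{-n(D(B)+1)}$ for all $n\ge1$. By Lemma~\ref{lem:score}(b), $D'(b)\ge c_1b$ on $[0,h]$ for some $c_1>0$. So for $b\in[u,h]$,
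\[
D(b)\ge c_1b^2/2,\qquad D(b)\ge D(u)+c_1(b-u)^2/2.
\]
Suppose $Y_n\le\eta c_1u/2$. Then $bY_n\le\eta D(b)$ on $[u,h]$, and~\eqref{eq:slope} gives $\cL_n(x+b)/\cL_n(x)\le e^{-n(1-\eta)D(b)}$ there. Since $p$ is bounded,
\[
\int_u^h\frac{\cL_n(x+b)}{\cL_n(x)}p(x+b)\,db\le Cn^{-1/2}e^{-n(1-\eta)D(u)}.
\]
Let $\Xi_n$ be the same integral over $(h,\infty)$. We bound it by a testing argument, as in~\cite{Sch65}:
\[
\E_x\big[\Xi_n\one\{\hat\mu_n<x+h/2\}\big]=\int_h^\infty\P_{x+b}(\hat\mu_n<x+h/2)\,p(x+b)\,db\le\P(Z_n\ge h/2).
\]
By Markov's inequality, $\Xi_n\le n^{-1/2}e^{-nD(B)}$ except with probability at most $2(1+\sqrt n)e^{-n}$.

Inequality~\eqref{eq:mass} with radius $1/(B\sqrt n)$ gives $\int p\cL_n\ge cn^{-1/2}\cL_n(x)$. Therefore
\[
\Pi_n(x+u,\infty)\le C_1e^{-n(1-\eta)D(u)},
\]
except with probability at most $2e^{-cnu^2}+2(1+\sqrt n)e^{-n}$. These probabilities sum to at most $C/u^2$. The displayed bound exceeds $1/(Tu^2)$ for at most $\log_+(C_1Tu^2)/((1-\eta)D(u))$ values of $n\ge1$. The lemma follows because $D(u)\ge c_1u^2/2$.
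\end{proof}

\begin{lemma}[Underestimation]\label{lem:V}
Fix $B\ge1$. For all $x\in G_B$, $0<\epsilon\le1/B$ and $n\ge0$, we have $\E_xO_n(x-\epsilon)\le C\max(\epsilon^{-1},\sqrt n)$. Moreover,
\[
\sum_{n\ge\epsilon^{-2}}\E_xO_n(x-\epsilon)\le C\epsilon^{-2}.
\]
\end{lemma}
\begin{proof}
Let $Q_n=\cL_n(x)/\int_{x-\epsilon}^{x+\epsilon}\cL_n$. Since $p\ge1/B$ on $(x-\epsilon,x+\epsilon)$,
\begin{equation}\label{eq:change}
\E_xO_n(x-\epsilon)\le B\,\E_x\Big[Q_n\int_\epsilon^\infty\frac{\cL_n(x-b)}{\cL_n(x)}p(x-b)\,db\Big]
=B\int_\epsilon^\infty\E_{x-b}[Q_n]\,p(x-b)\,db.
\end{equation}
By~\eqref{eq:mass}, $Q_n\le C\max(\epsilon^{-1},\sqrt n)$ for all data. This proves the first claim.

Now let $n\ge\epsilon^{-2}$ and $b\ge\epsilon$, and put $\rho(b)=\min_{[b/2,b]}D'\ge c\min(b,b^{-3})$. Suppose the true location is $x-b$ and $Y_n\le\rho(b)/2$. By~\eqref{eq:slope}, $(\log\cL_n)'\le-n\rho(b)/2$ on $[x-\epsilon/2,x]$. So $\cL_n\ge\cL_n(x)e^{n\epsilon\rho(b)/8}$ on $[x-\epsilon/2,x-\epsilon/4]$, and $Q_n\le(4/\epsilon)e^{-n\epsilon\rho(b)/8}$. When $Y_n>\rho(b)/2$, we use $Q_n\le C\sqrt n$. By Lemma~\ref{lem:score}(c),
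\[
\E_{x-b}Q_n\le C\sqrt n\,\big(e^{-n\epsilon\rho(b)/8}+e^{-cn\rho(b)^2}\big).
\]
For every $a>0$ we have $\sum_{n\ge1}\sqrt n\,e^{-an}\le Ca^{-3/2}$. So the sum of~\eqref{eq:change} over $n\ge\epsilon^{-2}$ is at most
\[
C\int_\epsilon^\infty\big((\epsilon\rho(b))^{-3/2}+\rho(b)^{-3}\big)p(x-b)\,db.
\]
The range $b\le1$ contributes at most $C\int_\epsilon^1((\epsilon b)^{-3/2}+b^{-3})\,db\le C\epsilon^{-2}$. The range $b\ge1$ contributes at most $C\epsilon^{-3/2}\int_1^\infty b^9p(x-b)\,db\le C\epsilon^{-3/2}$, because $|x|\le B$ and the prior has all moments.
\end{proof}

We now average over the prior. This deals with the terms $n<\epsilon^{-2}$ and the locations outside $G_B$.

\begin{lemma}[Averaging]\label{lem:avg}
Let the location $\mu$ of a single arm have density $p$. Let $0<u\le1$ and $n_*=32s^2\ell/u^2$.
\begin{enumerate}
\item[(a)] The terms with $n\ge n_*$ contribute at most $8$ to $\E V(\mu,u)$ and at most $4$ to $\E W(\mu,u)$.
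\item[(b)] Fix $\eta\in(0,\frac12)$ and put $w(u)=2(1+\eta)\log_+(Tu^2)/(Iu^2)$. There is $u_0\in(0,1]$, independent of $T$, such that for $u\le u_0$ both $\E V(\mu,u)$ and $\E(W(\mu,u)-w(u))_+$ are at most
\[
\mathcal E(u)=\frac{\eta\ell+C\sqrt\ell}{u^2}+\frac{C\ell^{3/2}}u.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\theta$ is drawn from $\Pi_n$, then $(\theta,\hat\mu_n)$ and $(\mu,\hat\mu_n)$ have the same law. So for $n\ge n_*$,
\[
\E\,\Pi_n\{\theta:|\theta-\mu|\ge u\}\le2\P(Z_n\ge u/2)\le4T^{-2}.
\]
For $V$, use $T\wedge O_n(y)\le2T\,\Pi_n(-\infty,y]$. For $W$, use Markov's inequality. Each sum has at most $T$ terms.

(b) Choose $B$ with $100s^2\gamma_B\le\eta$. Apply Lemma~\ref{lem:W} with $\eta/3$ in place of $\eta$. Since $D(u)\sim Iu^2/2$, there is $u_0\le1/(2B)$ such that $W(x,u)\le w(u)+Cu^{-2}$ for $x\in G_B$ and $u\le u_0$. By (a), locations outside $G_B$ contribute at most $\gamma_B(u^{-2}+n_*+1)+4$. This proves the bound for $W$.

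For $V$ we use a covering inequality. If $z$ is a function of the first $n$ rewards, $r>0$, and $S$ is a Borel set, then
\begin{equation}\label{eq:cover}
\E\big[(T\wedge O_n(\mu-u))\one\{\mu\in S\}\big]\le T\,\P(|\mu-z|>r)+\Big(\frac{2r}u+1\Big)\P(\operatorname{dist}(z,S)\le r).
\end{equation}
To see this, condition on the rewards, so that $\mu$ has the atomless law $\Pi_n$. Cover $[z-r,z+r]$ by at most $2r/u+1$ intervals $A$ of length $u$. For $x\in A$ we have $O_n(x-u)\le1/\Pi_n(A)$, so each interval contributes at most one. If $\operatorname{dist}(z,S)>r$, then $[z-r,z+r]$ misses $S$ and contributes nothing. This proves~\eqref{eq:cover}.

Let $n_1=144s^2B^2\ell$ and $r_n=3s\sqrt{\ell/n}$. For $n>n_1$ we have $r_n<1/(4B)$, and Lemma~\ref{lem:median} gives $\P(|\mu-\hat\mu_n|>r_n)\le2T^{-2}$. In view of (a), three ranges of $n<T$ remain.

\emph{Range $n\le n_1$.} Take $S=\R$, $z=0$ and $r=C\sqrt\ell$, with $C$ so large that $\P(|\mu|>r)\le1/T$. The total is at most $(n_1+1)(2r/u+2)\le C\ell^{3/2}/u$.

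\emph{Range $n_1<n<u^{-2}$.} Take $S=\R$, $z=\hat\mu_n$ and $r=r_n$. The total is at most $2+(12s\sqrt\ell+1)u^{-2}$.

\emph{Range $n>n_1$ with $u^{-2}\le n<n_*$.} By Lemma~\ref{lem:V}, the event $\mu\in G_{2B}$ contributes at most $Cu^{-2}$. For its complement, take $S=\R\setminus G_{2B}$, $z=\hat\mu_n$ and $r=r_n$. Every point within $1/(2B)$ of $G_B$ lies in $G_{2B}$. So if $\operatorname{dist}(\hat\mu_n,S)\le r_n$ and $|\mu-\hat\mu_n|\le r_n$, then $\mu\notin G_B$. By~\eqref{eq:cover}, the total is at most
\[
2+(\gamma_B+2T^{-2})\sum_{1\le n<n_*}\Big(\frac{2r_n}u+1\Big)\le2+(\gamma_B+2T^{-2})\frac{100s^2\ell}{u^2}\le\frac{\eta\ell+C}{u^2}.\qedhere
\]
\end{proof}

The lower bounds use the change of measure of~\cite{LR85,Lai87}. Write $m_k=\max_{j\ne k}\mu_j$ and $\mathcal R(\mu)=\E_\mu R(T)$.
\begin{lemma}\label{lem:lower}
Let $\mu_k=m_k-\Delta$ with $\Delta>0$, and let $\eta\in(0,1)$. Obtain $\mu'$ from $\mu$ by changing $\mu_k$ to $m_k+\eta\Delta$. For every policy,
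\[
\E_\mu N_k\ge\min\Big\{\frac{\eta T}2,\ \frac{(1-\eta)\log\big(\eta\Delta T/(2\mathcal R(\mu'))\big)-\log2}{D((1+\eta)\Delta)}\Big\}.
\]
\end{lemma}
\begin{proof}
For any event $A$ determined by the history, the chain rule and data processing for relative entropy give (see~\cite{GMS19})
\[
\E_\mu[N_k]\,D((1+\eta)\Delta)\ge\P_\mu(A)\log\frac1{\P_{\mu'}(A)}-\log2.
\]
Take $A=\{N_k\le T/2\}$. Then $\mathcal R(\mu')\ge\P_{\mu'}(A)\,\eta\Delta T/2$. If $\E_\mu N_k\le\eta T/2$, then $\P_\mu(A)\ge1-\eta$ by Markov's inequality.
\end{proof}

\subsection*{Regret Analysis: Exact Asymptotics}
\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
Fix $k$, and let $\bar p$ bound all the prior densities. The variable $m_k-\mu_k$ has density $g_k(\Delta)=\E p_k(m_k-\Delta)\le\bar p$. Since $m_k$ has a density, it is almost surely a continuity point of $p_k$. So $g_k$ is continuous at $0$, and $\Lambda=\sum_kg_k(0)$.

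Fix $\zeta,\eta\in(0,\frac12)$, and fix $\Delta_0>0$ at most the value $u_0$ of Lemma~\ref{lem:avg} for every arm. We split $\E[\Delta_kN_k]$ according to the gap.

\emph{Gaps $\Delta_k\le T^{-1/2}$.} These contribute at most $T\bar p\int_0^{T^{-1/2}}\Delta\,d\Delta=\bar p/2$.

\emph{Gaps $T^{-1/2}<\Delta_k\le\Delta_0$.} On $\{k^*=j\}$, Lemma~\ref{lem:split} with $u=(1-\zeta)\Delta_k$ gives
\[
\E_\mu N_k\le w(u)+V_j(\mu_j,\zeta\Delta_k)+\big(W_k(\mu_k,u)-w(u)\big)_+.
\]
Since $\int_{T^{-1/2}}^1\log(T\Delta^2)\,d\Delta/\Delta=\ell^2/4$, the first term contributes at most
\[
\frac{1+\eta}{(1-\zeta)^2}\cdot\frac{\ell^2}{2I}\sup_{[0,\Delta_0]}g_k.
\]
For the other two, write $\Delta_k=\mu_j-\mu_k$, drop the condition $k^*=j$, and sum over $j\ne k$. Given either $\mu_j$ or $\mu_k$, the difference $\mu_j-\mu_k$ has density at most $\bar p$. By Lemma~\ref{lem:avg}(b), and because $\mathcal E$ is decreasing, these terms contribute at most
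\[
2K\bar p\int_{T^{-1/2}}^{\Delta_0}\Delta\,\mathcal E(\zeta\Delta)\,d\Delta\le K\bar p\,\eta\zeta^{-2}\ell^2+O(\ell^{3/2}).
\]

\emph{Gaps $\Delta_k>\Delta_0$.} Apply Lemma~\ref{lem:split} with $j=k^*$ and $u=\Delta_0/2$, so that $n_*=O(\ell)$. Lemma~\ref{lem:avg}(a) gives $\E W_k(\mu_k,u)=O(\ell)$. Put $y=\mu_k+u$. The contribution of $V$ to $\E[N_k\one\{\Delta_k>\Delta_0\}]$ is at most
\[
\sum_{j\ne k}\sum_{n<T}\E\big[(T\wedge O_{j,n}(y))\one\{\mu_j>y+u\}\big].
\]
Each term is at most $1$, because given $\mu_k$ and the first $n$ rewards of arm $j$, the event $\mu_j>y$ has probability $\Pi_{j,n}(y,\infty)$. For each $j$, the terms with $n\ge n_*$ sum to at most $8$, since $O_{j,n}(y)\le O_{j,n}(\mu_j-u)$ on the indicated event. Hence $\E[N_k\one\{\Delta_k>\Delta_0\}]=O(\ell)$. The tails of the prior give $T\,\E[\Delta_k\one\{\Delta_k>C\sqrt\ell\}]=O(1)$ for large $C$. So these gaps contribute $O(\ell^{3/2})$.

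Add the three parts, divide by $\ell^2$ and let $T\to\infty$. Then let $\Delta_0\to0$, $\eta\to0$ and $\zeta\to0$, in this order. We obtain $\limsup\E[\Delta_kN_k]/\ell^2\le g_k(0)/(2I)$. Now sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
By the upper bound, it suffices to consider a sequence of policies, one for each $T$, with Bayes Regret at most $C_0\ell^2$. Fix $k$, $\eta\in(0,1)$ and $B\ge1$, and let $G_B$ refer to $p_k$. Let $\mu_{-k}$ denote the other locations. Define a measure $\nu$ on pairs $(\mu_{-k},\Delta)$ as the product of the prior restricted to $\{m_k\in G_B\}$ and the measure $d\Delta/\Delta$ on $[\ell/\sqrt T,1/\ell]$. Its mass is at most $\ell$. Each pair determines $\mu$ and $\mu'$ as in Lemma~\ref{lem:lower}.

For large $T$ we have $p_k(m_k+\eta\Delta)\ge1/B$ for these pairs. Therefore
\[
C_0\ell^2\ge\int\mathcal R(\mu')\,p_k(m_k+\eta\Delta)\,\eta\Delta\,d\nu\ge\frac\eta B\int\Delta\,\mathcal R(\mu')\,d\nu.
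\]
So $\Delta\mathcal R(\mu')\le\ell^2$ outside a set of $\nu$-measure at most $C_0B/\eta$. For large $T$ we also have $c\Delta^2\le D((1+\eta)\Delta)\le(1+\eta)^3I\Delta^2/2$. Outside the exceptional set, Lemma~\ref{lem:lower} gives
\[
\Delta^2\,\E_\mu N_k\ge\min\Big\{\frac{\eta\ell^2}2,\ \frac{2(1-\eta)}{(1+\eta)^3I}\log(T\Delta^2)-C\log\ell\Big\}.
\]
The second entry is $O(\ell)$. It is therefore the minimum for large $T$, and its integral over the exceptional set is $O(\ell)$. Hence
\begin{align*}
\E[\Delta_kN_k]&\ge\int\Delta^2\,\E_\mu[N_k]\,p_k(m_k-\Delta)\,d\nu\\
&\ge\frac{2(1-\eta)}{(1+\eta)^3I}\int\log(T\Delta^2)\,p_k(m_k-\Delta)\,d\nu-O(\ell\log\ell).
\end{align*}
By dominated convergence, $\E[p_k(m_k-\Delta)\one\{m_k\in G_B\}]\to\E[p_k(m_k)\one\{m_k\in G_B\}]$ as $\Delta\to0$. Also $\int_{\ell/\sqrt T}^{1/\ell}\log(T\Delta^2)\,d\Delta/\Delta\sim\ell^2/4$. Thus
\[
\liminf_{T\to\infty}\frac{\E[\Delta_kN_k]}{\ell^2}\ge\frac{1-\eta}{(1+\eta)^3}\cdot\frac{\E[p_k(m_k)\one\{m_k\in G_B\}]}{2I}.
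\]
Almost surely, either $p_k(m_k)=0$ or $m_k\in G_B$ for all large $B$. Let $B\to\infty$ and $\eta\to0$, and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inst}]
Choose $B\ge\max_k\Delta_k$ so large that each $\mu_k$ lies in the set $G_B$ of its own prior. Let $\Delta_k>0$ and $0<\epsilon<\min(\Delta_k,1/B)$. By Lemma~\ref{lem:V}, $V_{k^*}(\mu_{k^*},\epsilon)$ is bounded uniformly in $T$. Lemmas~\ref{lem:split} and~\ref{lem:W} then give
\[
\limsup_{T\to\infty}\frac{\E_\mu N_k}\ell\le\frac1{(1-\eta)D(\Delta_k-\epsilon)}.
\]
Letting $\epsilon,\eta\to0$ proves the upper bound. In particular, TS has regret $o(T^a)$ for all $a>0$ on all of $\Theta^K$. For any policy with this property, apply Lemma~\ref{lem:lower} with $\eta$ so small that $\mu'\in\Theta^K$. It gives $\liminf\E_\mu N_k/\ell\ge(1-\eta)/D((1+\eta)\Delta_k)$. Let $\eta\to0$.
\end{proof}

\subsection*{Regret Analysis: Prior-Free Bounds}
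\begin{proof}[Proof of Theorem~\ref{thm:free}, upper bound]
The bound $2MT$ is immediate. Put $n_0=\lceil12/\alpha\rceil\le14/\alpha$ and $\tau=T/K$. If $\tau\le n_0$, then $2MT\le28MK/\alpha$, so assume $\tau>n_0$. Let $v=\sqrt{10}\,s$ and $a=v/\sqrt\tau$. Then $Ta=v\sqrt{KT}$, and Lemma~\ref{lem:median} gives $\E Z_n^4\le v^4/n^2$ for $n\ge n_0$.

As in~\cite{AB09,BL13}, we use widths that depend on $\tau/n$. Let $\omega_n=v\tau^{1/4}n^{-3/4}$. With $n=n_k(t)$, set $U_k(t)=M$ if $n<n_0$, and $U_k(t)=\hat\mu_{k,n}+\omega_n$ otherwise. These variables are integrable and determined by the past. Given the past, $a_t$ and $k^*$ have the same law. This yields the identity of~\cite{RV14}:
\[
\BR(T,\pi^{TS})=\E\sum_{t\le T}\big(U_{a_t}(t)-\mu_{a_t}\big)+\E\sum_{t\le T}\big(\mu_{k^*}-U_{k^*}(t)\big).
\]

In the first sum, each pair $(k,n)=(a_t,n_{a_t}(t))$ occurs at most once. Pairs with $n<n_0$ contribute at most $2Mn_0K$. Any other pair contributes at most $\omega_n+Z_{k,n}$, and we bound these in three parts:
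\begin{itemize}
\item The widths sum to at most $4v\tau^{1/4}\sum_kN_k^{1/4}\le4Ta$, by concavity.
\item The terms $Z_{k,n}$ with $n\le\tau$ contribute at most $K\sum_{1\le n\le\tau}v/\sqrt n\le2Ta$.
\item For $n>\tau$, use $Z\le a+Z^4/a^3$. These terms contribute at most $Ta+Kv^4a^{-3}\sum_{n>\tau}n^{-2}\le3Ta$.
\end{itemize}

The noise is independent of $k^*$, and $\mu_{k^*}\le M$. So each term of the second sum has expectation at most $\E\sup_{n\ge n_0}(Z_n-\omega_n)_+$. The range $n>\tau$ contributes at most $a$, since $Z_n$ is nonincreasing. Divide the remaining $n\ge n_0$ into the blocks $(2^{-i-1}\tau,2^{-i}\tau]$, $i\ge0$. On block $i$ we have $\omega_n\ge2^{3i/4}a$, and the largest $Z_n$ has fourth moment at most $4^{i+1}a^4$. Since $(z-\omega)_+\le z^4/(8\omega^3)$, the block contributes at most $2^{-i/4}a/2$. These contributions sum to less than $3.2a$. Altogether,
\[
\BR(T,\pi^{TS})\le13.2\,Ta+2Mn_0K\le42s\sqrt{KT}+28MK/\alpha.\qedhere
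\]
\end{proof}

For a known skewness $\beta\ne0$, subtract the median of the noise from $\hat\mu_n$. Let $q$ be the noise mass beyond distance $u$ on either side of that median. Lemma~\ref{lem:median} needs only that $2q\le\frac14(s/u)^\alpha$ for all $u$, and that $1-2q\ge3u/(4s)$ for $u\le s$. Both hold for large $s=s(\alpha,\beta)$, since a stable law has tails $O(u^{-\alpha})$ and a continuous density that is positive in the interior of its support~\cite{Nol20}. The proof above then applies unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:free}, lower bound]
We use the standard construction~\cite[Chapter 15]{LS20}. Under $\P_j$, arm $j$ has location $\Delta\le M$ and all others have location $0$. Under $\P_0$, all locations are $0$. The prior chooses $j$ uniformly from $\{1,\dots,K\}$.

Pinsker's inequality and $D(\Delta)\le J\Delta^2/2$ give $\E_jN_j\le\E_0N_j+\frac12T\Delta\sqrt{J\,\E_0N_j}$. By concavity,
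\[
\frac1K\sum_j\E_jN_j\le\frac TK+\frac{T\Delta}2\sqrt{\frac{JT}K}.
\]
For $\Delta=\min\{M,\frac12\sqrt{K/(JT)}\}$ this is at most $3T/4$. So the Bayes Regret is at least $\frac18\min\{MT,\sqrt{KT/J}\}$.

Alternatively, take $\Delta=M$. The event that $j$ is not pulled in the first $t$ rounds has the same probability under $\P_j$ and $\P_0$. Averaged over $j$, this probability is at least $1-t/K$. So the Bayes Regret is at least $M\sum_{t\le T\wedge K}(1-t/K)\ge\frac14M(T\wedge K)$. The better of the two choices of $\Delta$ gives the claim.
\end{proof}

\end{document}
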